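# FDH Efficiency Scores for Arbitrary Production Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency scores computed from the Free Disposal Hull (FDH) have a Weibull limit when the frontier is smooth and none of its slopes vanishes. This paper treats any closed free disposal production set with bounded output sets. Observations are iid, and the distribution of inefficiency varies regularly at zero with a fixed index $\gamma$ and a locally bounded intensity. The results hold at almost every plan where this intensity is positive. If $k$ variables have no slack and each of them has a positive shadow price, the score has a Weibull limit with an explicit scale and shape $\gamma+k-1$, provided this number is positive. When inefficiency follows a power law at zero, these are exactly the plans at which a power of the sample size gives a limit law. Under any normalization, a limit law must be Weibull with shape $\gamma$ plus an integer.

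## 1 Introduction

A firm turns $p$ inputs into $q$ outputs. Its Farrell [8] efficiency score is the largest factor by which it could expand its outputs within the production set $\Psi$. Deprins, Simar and Tulkens [7] (1984) estimate this score from the smallest free disposal set containing the data, the FDH. The method is attractive because it assumes so little about the technology. Its distribution theory assumes much more.

Park, Simar and Weiner [14] (1997) prove that the error, multiplied by $n^{1/(p+q)}$, has a Weibull limit with shape $p+q$. They require a density that is positive and Lipschitz at the frontier, and a frontier whose gradient is Lipschitz and has no zero component. Hwang, Park and Ryu [11] (2002) let the density behave like a power of the distance to the frontier, for $p=q=1$. Daouia, Florens and Simar [6] (2010) show, for $q=1$, that a limit law exists if and only if a conditional tail of the output is regularly varying. They relate its index to the dimension when the frontier is differentiable with positive partial derivatives. Their criterion does not say which other production sets have such a tail, or which indices occur. Yet zero slopes are common: a Leontief technology with several inputs has one almost everywhere.

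We drop all conditions on the smoothness and the slopes of the frontier. We assume instead that inefficiency has a regularly varying distribution at zero, with index $\gamma$ (Assumption A II below). A bounded density that jumps at the frontier has $\gamma=1$. Let $k$ be the number of variables without slack. At almost every plan where the data have positive intensity at the frontier, we prove the following.

1. If these $k$ variables have positive shadow prices and $\gamma+k-1>0$, the error has a Weibull limit with shape $\gamma+k-1$ and an explicit scale. For $\gamma=1$ the rate is $n^{-1/k}$. The condition on prices holds almost everywhere for every convex technology.
2. If inefficiency follows a power law at zero, there are no other plans at which a power of $n$ gives a nondegenerate limit.
3. Under any normalization, a limit law is Weibull with shape $\gamma+j-1$ for an integer $j\le k$. We have $j=k$ if the scaling sequence does not depend on the plan, or if $p=q=1$.

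One consequence is that a strictly increasing $C^\infty$ frontier can fail to have any limit law on a set of nearly full measure.

Han and Zhang [10] (2020) found an adaptation to the number of relevant variables in multiple isotonic regression, assuming a Taylor expansion. Their limit, like ours, involves the design density integrated over the other variables. Our third result is modelled on Marstrand's theorem [13] (1964), that the existence of densities forces a dimension to be an integer. We borrow from that subject the idea of rescaling at a density point.

The index $\gamma$ is fixed here, whereas [6] lets it depend on the input. The statements hold outside a null set of plans, which cannot be avoided in general.

Section 2 introduces the notation. Section 3 states the limit theorem, its converse and confidence bounds. Section 4 gives examples and section 5 concludes. The proofs are in the appendix.

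## 2 Frontier Analysis

### 2.1 Production set

Let $p,q\ge1$ and $d=p+q$. A *production set* is a closed set $\Psi\subset\mathbb R_+^d$ with two properties. It is free disposal: $(x,y)\in\Psi$, $x'\ge x$ and $0\le y'\le y$ imply $(x',y')\in\Psi$. And each output set $\{y:(x,y)\in\Psi\}$ is bounded. Inequalities between vectors are componentwise.

We consider plans with $y>0$ and use the coordinates
$$w=(-x,\log y^1,\dots,\log y^q)\in\mathbb R^d .$$
In them $\Psi$ becomes a closed set $S$ such that $w\in S$ and $w'\le w$ imply $w'\in S$. Following [14], we call the compact set
$$NW(w)=\{v\in S: v\ge w\}$$
the region North West of $w$. The unit vectors are $e_1,\dots,e_d$, and $\omega=e_{p+1}+\dots+e_d$ is the direction of proportional output expansion.

### 2.2 Efficiency, slacks and shadow prices

The output efficiency is $\vartheta(x,y)=\max\{\vartheta:(x,\vartheta y)\in\Psi\}$. Its logarithm is
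$$\varphi(w)=\sup\{t: w+t\omega\in S\}\in[-\infty,\infty).$$
This function is nonincreasing in each coordinate and satisfies $\varphi(w+t\omega)=\varphi(w)-t$. Moreover $S=\{\varphi\ge0\}$.

A *ray* is a line $r=w+\mathbb R\omega$, that is, an input vector together with an output mix. If $\varphi$ is finite on $r$, its *frontier point* is $z(r)=w+\varphi(w)\omega$. For any $l>p$ the rays can be identified with the points of the hyperplane $\{w_l=0\}$. This gives a Lebesgue measure $\lambda$ on the rays, which does not depend on $l$. Functions and sets of rays are also viewed as functions and sets in $\mathbb R^d$ that are invariant along $\omega$.

Being monotone, $\varphi$ is differentiable at almost every point where it is finite (see (F1) in the appendix). There we call $\nu=-\nabla\varphi$ the vector of *shadow prices*. It is constant along the ray, and $\nu\ge0$, $\nu\cdot\omega=1$.

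**Definition 2.1** *Variable $i$ has slack at the frontier point $z$ if $z+ae_i\in S$ for some $a>0$. Let $J$ be the set of variables with slack, $I$ its complement, and $k$ the number of elements of $I$. Let $k_+$ be the number of positive shadow prices. A plan on the ray of $z$ is regular if $\nu_i>0$ for all $i\in I$, and singular otherwise.*

A variable with slack has price zero. Hence $1\le k_+\le k\le d$, and a plan is regular exactly when $k_+=k$.

### 2.3 Free Disposal Hull (FDH)

Fix a plan $(x_0,y_0)$ with score $\vartheta_0>0$ and frontier point $z$. For observations $(X_i,Y_i)$, $i\le n$, put $T_i=\min_l Y_i^l/y_0^l$ if $X_i\le x_0$, and $T_i=0$ otherwise. The FDH score is
$$\widehat{\vartheta_0}=\max_{i\le n}T_i .$$

## 3 The main results

### 3.1 Asymptotic distribution of $\widehat{\vartheta_0}$

Let $W$ be an observation in the coordinates of section 2.1. It is determined by its ray $R$ and its inefficiency $U=\varphi(W)\ge0$.

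**Assumption A I** *The $(X_i,Y_i)$ are iid, lie in a production set $\Psi$, and have $Y_i>0$.*

**Assumption A II** *$R$ has a $\lambda$-density. Let $F(r,u)$ be this density multiplied by $P[U\le u\mid R=r]$. There is a distribution function $G$ on $[0,\infty)$, positive on $(0,\infty)$ and regularly varying at zero with index $\gamma\ge0$, such that $F(r,u)/G(u)$ is bounded on $K\times(0,1]$ for each compact set $K$ of rays, and*
$$h(r)=\lim_{u\downarrow0}F(r,u)/G(u)$$
*exists for almost every $r$.*

Neither $h$ nor the frontier has to be continuous. Two standard models satisfy A II.

- $(X,Y)$ has a bounded density with a limit $f_0$ at the efficient output $y^\partial$ along almost every ray. Then $G(u)=\min(u,1)$, $\gamma=1$ and $h=f_0\prod_l y^{\partial l}$.
- $U$ is independent of $R$ and has distribution function $G$, and $R$ has a locally bounded density $h$. This includes exponential, half-normal and gamma inefficiencies. A positive share of fully efficient firms gives $\gamma=0$.

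We put $h=0$ where it is undefined or $\varphi=-\infty$. From now on, **almost every plan** means every plan on almost every ray with $h(r)>0$.

As in [14], the law of the score is determined by $p_{NW}(t)=P[W\in NW(z-t\omega)]$, since
$$P[\widehat{\vartheta_0}<\vartheta_0e^{-t}]=(1-p_{NW}(t))^n. \tag{1}$$
The region $NW(z-t\omega)$ need not shrink to a point. Its extent in the slack variables enters through
$$A_0=\int_{\{v\in\mathbb R_+^J:\ z+v\in S\}}h(z+v)\,dv ,$$
where $\mathbb R^J$ is the span of the $e_j$, $j\in J$. If $J$ is empty, $A_0=h(z)$.

**Theorem 3.1** *Assume A I and A II. For almost every plan, $0<A_0<\infty$ and the following holds. Suppose $\rho=\gamma+k-1>0$, and let $t_n\to0$ satisfy $nG(t_n)t_n^{k-1}\to1$.*

*(i) If the plan is regular, then for all $\zeta>0$*
$$P[(\vartheta_0-\widehat{\vartheta_0})/t_n\le\zeta]\to1-\exp[-(\mu_{NW}\zeta)^\rho],$$
*where*
$$\mu_{NW}=\frac1{\vartheta_0}\left(\frac{\Gamma(1+\gamma)\,A_0}{\Gamma(\gamma+k)\prod_{i\in I}\nu_i}\right)^{1/\rho}.$$

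*(ii) If the plan is singular, then $(\vartheta_0-\widehat{\vartheta_0})/t_n\to0$ in probability.*

In the first model above we may take $t_n=n^{-1/k}$. The curse of dimensionality thus comes only from the variables without slack.

**Remark** Part (i) also holds at any given plan where $\varphi$ is differentiable, all $\nu_i$ are positive, and $F(r,u)/G(u)$ has a positive limit as $u\downarrow0$ and $r$ tends to the ray of the plan. In this form it contains Theorem 3.1 of [14] for $y_0>0$. Since the $T_i$ are bounded, the moments in (i) converge as well, by [15, Proposition 2.1].

Most technologies used in economics have only a null set of singular plans.

**Corollary 3.2** *Assume A I and A II. Suppose that $\Psi$ is convex, or is a countable union of convex production sets, or that $\varphi$ is real analytic on an open set of full measure in $\{\varphi>-\infty\}$. Then almost every plan is regular, so that Theorem 3.1 (i) applies whenever $\gamma+k-1>0$.*

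### 3.2 The possible limit laws

At a singular plan a different normalization might still give a limit. We say that a plan *has a limit law with scaling $(s_n)$* if $s_n>0$ and, for some constants $c_n$, the variables $(c_n-\widehat{\vartheta_0})/s_n$ converge in distribution to a nondegenerate law.

**Theorem 3.3** *Assume A I and A II.*

*(i) For almost every plan that has a limit law, with any scaling, this law is Weibull up to location and scale. Its shape is $\gamma+j-1$, where $j$ is an integer and $k_+\le j\le k$.*

*(ii) Fix a sequence $(s_n)$. For almost every plan that has a limit law with this scaling, $j=k$.*

*(iii) If $p=q=1$, then $j=k$ for almost every plan that has a limit law, with any scaling.*

For powers of $n$, the two theorems give a necessary and sufficient condition.

**Corollary 3.4** *Assume A I and A II with $G(u)\sim cu^\gamma$ as $u\downarrow0$, for some $c>0$. For almost every plan and all $\kappa>0$, the sequence $n^\kappa(\vartheta_0-\widehat{\vartheta_0})$ has a nondegenerate limit distribution if and only if the plan is regular and $\kappa(\gamma+k-1)=1$.*

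In particular, for a bounded density that jumps at the frontier, the conclusion of [14] holds at almost every plan where all shadow prices are positive, and at almost no other plan.

The reason for the integer in Theorem 3.3 is the following. By inclusion and exclusion, the $h$-mass of a box inside $S$ is an alternating sum of the $h$-masses North West of its vertices. Moving the box along $-\omega$ leaves its mass unchanged, while each term of the sum grows like a power of the distance to the frontier. Shifted non-integer powers cannot add up to a positive constant. Lemma A.4 supplies boxes whose mass is comparable to the terms of the sum, however irregular the frontier is.

### 3.3 Asymptotic confidence bounds

Cooke [5] and de Haan [9] bound the endpoint of a distribution by means of the two largest observations. Theorem 3.3 leaves at most $d$ values for the shape that their bound requires.

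Suppose $\gamma$ is known. Let $\Delta$ be the difference between the two largest $T_i$. Among the positive elements of $\{\gamma,\gamma+1,\dots,\gamma+d-1\}$, let $\widehat\rho$ be one whose reciprocal is closest to $\log(\widehat{\vartheta_0}/\Delta)/\log n$. If $\Delta=0$, choose it arbitrarily.

**Corollary 3.5** *Assume A I and A II, and let $0<\alpha<1$. For almost every plan that has a limit law, with scaling $(s_n)$, the interval*
$$\Big[\widehat{\vartheta_0},\ \widehat{\vartheta_0}+\frac{\Delta}{(1-\alpha)^{-1/\widehat\rho}-1}\Big]$$
*has length $O_P(s_n)$ and covers $\vartheta_0$ with probability tending to $1-\alpha$. If $\widehat\rho$ is replaced by $\gamma+d-1$, the length is still $O_P(s_n)$ and the limiting coverage is at least $1-\alpha$.*

No bandwidth is needed. The statistic behind $\widehat\rho$ converges slowly, so the second version is the cautious choice.

## 4 Examples

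In examples II to IV we have $p=q=1$. The observations are uniform under the graph of a positive increasing function $g$ on $[1,2]$, so $\gamma=1$.

**Example I (Leontief technology).** Let $q=1$ and $Y=e^{-U}\min_iX^i$, where $X$ is uniform on $[1,2]^p$ and $U$ is an independent exponential variable with rate 3. Take $G(u)=\min(u,1)$, so that $h=3$ on the cube. If $x_0^1$ is the unique smallest input, then $k=2$, $\nu_1=1/x_0^1$ and $A_0=3\prod_{i>1}(x_0^i-x_0^1)$. For almost every such plan,
$$P[\sqrt n\,(1-\widehat{\vartheta_0}/\vartheta_0)>\zeta]\to\exp\Big[-\tfrac32\,x_0^1\prod_{i>1}(x_0^i-x_0^1)\,\zeta^2\Big].$$
The rate is $n^{-1/2}$ for any number of inputs.

**Example II (no limit law).** Let $K\subset(1,2)$ be closed and nowhere dense, with measure as close to one as we like. Let $g$ be a $C^\infty$ function with $g'=0$ on $K$ and $g'>0$ elsewhere. Then $g$ is strictly increasing, so $k=2$. For $x_0\in K$ we have $g(x_0)-g(x_0-a)=O(a^2)$, and hence $p_{NW}(t)\ge ct^{3/2}$ for small $t$. This excludes shape 2. By Theorem 3.3 (iii), almost no $x_0\in K$ has a limit law under any normalization.

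**Example III (the exceptional set).** For $g(x)=2+(x-3/2)^3$ and $x_0=3/2$ we have $p_{NW}(t)\sim ct^{4/3}$. The limit has shape $4/3$. Thus Theorem 3.3 cannot hold at every plan.

**Example IV (singular plans with a limit law).** Carleson [3] constructs continuous strictly increasing functions with $g'=0$ almost everywhere and
$$\frac{g(x+a)-g(x)}{g(x)-g(x-a)}\to1\quad\text{uniformly as }a\downarrow0 .$$
Put $D(a)=g(x_0)-g(x_0-a)$. Then $D(ma)/D(a)\to m$ for each positive integer $m$, so the monotone function $D$ is regularly varying with index 1. Hence $p_{NW}$ has index 2, and every interior plan has a Weibull limit with shape 2. Almost every plan is singular, so by Corollary 3.4 its scaling is not a power of $n$.

## 5 Conclusions

Under A I and A II, the Weibull law for FDH scores needs no smoothness of the frontier. Outside a null set, it holds with shape $\gamma+k-1>0$ wherever every zero shadow price is explained by a slack. For power-law inefficiency, this condition is also necessary for a limit at a polynomial rate. Under any normalization, at most $p+q$ shapes are possible.

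One case is left open. At singular plans with $p+q\ge3$ and a scaling that varies with the plan, we prove that $j$ is an integer between $k_+$ and $k$. We do not know whether it must equal $k$.

## A Lemmas and proofs

Boxes always have sides parallel to the axes, and $|\cdot|$ denotes Lebesgue measure in the relevant dimension. We use four known results.

**(F1)** A real-valued function on $\mathbb R^d$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere [4]. We apply this to $\max(\varphi,-L)$, $L=1,2,\dots$

**(F2)** The maximal operator over all boxes containing a point is bounded on $L^2(\mathbb R^m)$. If $\psi$ is measurable and locally bounded, then for almost every $w$ the averages of $|\psi-\psi(w)|$ over boxes containing $w$ tend to zero with their diameter [12].

**(F3)** Let $M$ be nondecreasing and right-continuous on $[0,\infty)$ and positive on $(0,\infty)$, with finite Laplace–Stieltjes transform $\widetilde M$. Then $M$ is regularly varying at zero with index $\rho\ge0$ if and only if $\widetilde M$ is regularly varying at infinity with index $-\rho$. In that case $\widetilde M(1/t)\sim\Gamma(1+\rho)M(t)$ [1, Theorem 1.7.1′]. We also use the uniform convergence and monotone density theorems of [1].

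**(F4)** Suppose $p_{NW}(t)>0$ for all $t>0$ and the plan has a limit law with scaling $(s_n)$. By the classical theory of maxima [15, Chapters 0 and 1], there are two cases.

- The law is of Gumbel type. Then $p_{NW}(t/2)/p_{NW}(t)\to0$ as $t\downarrow0$.
- The law is Weibull with some shape $\rho>0$. Then $p_{NW}$ is regularly varying with index $\rho$, the sequence $s_n$ is regularly varying with index $-1/\rho$, and $np_{NW}(s_n\zeta)\to c\zeta^\rho$ for some $c>0$.

A property that is invariant along $\omega$ and holds at almost every point holds at the frontier point of almost every ray. We use this without further comment. The sets of rays defined below by limits are measurable, since the limits can be taken through rational values.

Given the frontier point $z$, put $\delta(r)=\inf\{t: z(r)\ge z-t\omega\}\in[0,\infty]$, with $\delta(r)=\infty$ if $r$ has no frontier point. For $u\ge0$, the point $z(r)-u\omega$ lies in $NW(z-t\omega)$ exactly when $\delta(r)+u\le t$. Define
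$$V_z^\psi(t)=\int_{\{\delta\le t\}}\psi\,d\lambda,\qquad V_z=V_z^h,\qquad H(w)=\int_{NW(w)}h(v)\,dv,\qquad H_z(t)=H(z-t\omega).$$
Then
$$p_{NW}(t)=\int_{\{\delta\le t\}}F(r,t-\delta(r))\,d\lambda(r),\qquad H_z(t)=\int_0^tV_z(s)\,ds. \tag{2}$$
If $w\in S$ lies on the ray of $z$, then $H(w)=H_z(\varphi(w))$.

**Lemma A.1** *Let $D\subset\mathbb R_+^m$ be a compact set of positive measure such that $b\in D$ implies $[0,b]\subset D$. For measurable $\psi\ge0$,*
$$\int_D\psi\le\Big(\frac2{\log2}\Big)^m|D|\sup_{b\in2D,\ b>0}\frac1{|[0,b]|}\int_{[0,b]}\psi .$$

**Proof** If $v\in D$, then $[v,2v]\subset2D$. By Fubini's theorem,
$$\int_{2D}\Big(\frac1{\prod_ib_i}\int_{[0,b]}\psi\Big)db\ \ge\ \int_D\psi(v)\int_{[v,2v]}\frac{db}{\prod_ib_i}\,dv=(\log2)^m\int_D\psi .$$
Finally, $|2D|=2^m|D|$. q.e.d. ■

**Lemma A.2 (North West Lemma with slacks)** *Assume A I and A II. For almost every plan, $0<A_0<\infty$ and*
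$$\lim_{t\downarrow0}\frac{H_z(t)}{t^k}=\frac{A_0}{k!\prod_{i\in I}\nu_i},$$
*where the right side is $+\infty$ at a singular plan. Moreover $H_z(t)=O(t^{k_+})$.*

**Proof** There are finitely many possible sets $J$, so we fix one.

*Positivity of $A_0$.* For rational $a>0$, let $E_0$ be the set where $\varphi$ is finite and $\varphi(w+ae_j)=\varphi(w)$ for all $j\in J$. Let $E_{m+1}$ consist of the points of $E_m$ that are one-dimensional density points of $E_m$ in each direction $e_j$, $j\in J$. By Fubini's theorem, every $E_m$ has full measure in $E_0$.

Start from $w\in E_d$. In each direction of $J$ in turn, take a step of length in $(0,a)$ that passes from $E_m$ to $E_{m-1}$. No step changes $\varphi$. Hence, for almost every plan with slack set $J$, the domain of the integral $A_0$ contains a cube $[0,c]^J$ with $c>0$. For almost every plan, $z$ is also a Lebesgue point of $h$ in the variables $J$. Thus $A_0>0$. It is finite because $h$ is bounded on $NW(z)$.

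*Lower bound.* Split $\omega=\omega_I+\omega_J$ according to the coordinates. A change of variables gives
$$\frac{H_z(t)}{t^k}=\int_{v\in\mathbb R^J,\ v\ge-t\omega_J}\ \int_{u\in\mathbb R_+^I}(h1_S)\big(z+v+t(u-\omega_I)\big)\,du\,dv. \tag{3}$$
By Fubini's theorem we may assume the following for almost every $v\in\mathbb R_+^J$ with $z+v\in S$: the function $\varphi$ is differentiable at $z+v$, and $z+v$ is a Lebesgue point of $h$ in the variables $I$.

For such $v$, the function $w\mapsto\varphi(z+w)-\varphi(z+v+w)$ is nonnegative near $w=0$ and vanishes there. The gradients of $\varphi$ at $z$ and $z+v$ therefore agree. Since $\nu\cdot\omega_I=1$,
$$\varphi\big(z+v+t(u-\omega_I)\big)=t(1-\nu\cdot u)+o(t).$$
So the inner integral in (3), restricted to a bounded box $B\subset\mathbb R_+^I$, tends to $h(z+v)\,|\{u\in B:\nu\cdot u<1\}|$. The set $\{u\in\mathbb R_+^I:\nu\cdot u<1\}$ has volume $1/(k!\prod_{i\in I}\nu_i)$. Fatou's lemma, followed by $B\uparrow\mathbb R_+^I$, gives the lower bound. This settles the limit at singular plans.

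*Upper bound.* If $\nu_i>0$, then $\varphi(z-t\omega+2te_i/\nu_i)<0$ for small $t$. Hence $NW(z-t\omega)$ has width at most $2t/\nu_i$ in direction $i$. Its other widths are bounded, so $H_z(t)=O(t^{k_+})$.

At a regular plan it follows that the integrand in (3) is bounded and supported in a fixed bounded set. A vector $v$ with a negative coordinate is outside the domain for small $t$. If $v\ge0$ and $z+v\notin S$, the inner integral vanishes for small $t$, because $S$ is closed. Dominated convergence now gives the limit. q.e.d. ■

**Lemma A.3** *Assume A I and A II. For almost every plan, as $t\downarrow0$,*
$$p_{NW}(t)\sim(G*V_z)(t):=\int_{[0,t]}V_z(t-u)\,dG(u). \tag{4}$$
*At such a plan, $p_{NW}$ is regularly varying with index $\rho$ if and only if $H_z$ is regularly varying with index $\beta=\rho-\gamma+1$. In that case*
$$p_{NW}(t)\sim\frac{\Gamma(1+\gamma)\Gamma(1+\beta)}{\Gamma(1+\rho)}\,\frac{G(t)H_z(t)}t. \tag{5}$$

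**Proof** Let $\psi_m(r)=\sup_{0<u\le1/m}|F(r,u)/G(u)-h(r)|$. These functions are locally bounded and decrease to zero almost everywhere. The inequality $|F(r,u)-h(r)G(u)|\le\psi_m(r)G(u)$ extends to $u=0$ by right continuity. By (2),
$$|p_{NW}(t)-(G*V_z)(t)|\le(G*V_z^{\psi_m})(t),\qquad t\le1/m .$$
For (4) it therefore suffices to find $\varepsilon_m(z)\to0$ such that
$$V_z^{\psi_m}(s)\le\varepsilon_m(z)V_z(s)\qquad\text{for all }s\in[0,1]. \tag{6}$$

A ray has $\delta\le s$ exactly when it meets $NW(z-s\omega)$. Its lowest point in that set agrees with $z-s\omega$ in some output coordinate $l$, and $l$ is unique for almost every ray. Using invariance along $\omega$, we get
$$V_z^\psi(s)=\sum_{l>p}\int_{D_l}\psi(z+v)\,dv,\qquad D_l=\{v\ge0: v_l=0,\ z-s\omega+v\in S\}.$$
Each $D_l$ is either null or a set as in Lemma A.1, in dimension $d-1$.

It is enough to treat the plans with $NW(z-\omega)\subset[-L,L]^d$, for a fixed integer $L$. Then $D_l\subset[0,2L]^{d-1}$, and all boxes $z+[0,b]$ with $b\in2D_l$ lie in a fixed compact set $K$ of rays. By (F2), the maximal functions of $\psi_m1_K$ on the hyperplane $\{w_l=0\}$ tend to zero in $L^2$. They decrease in $m$, so they tend to zero almost everywhere. Lemma A.1 gives
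$$\int_{D_l}\psi_m(z+v)\,dv\le\varepsilon_m'(z)\,|D_l|,\qquad\varepsilon'_m(z)\to0,$$
uniformly in $s\le1$.

Next apply Lemma A.1 to $|h(z+\cdot)-h(z)|$ on $\eta D_l\subset D_l$. By (F2), for almost every plan there is an $\eta\in(0,1)$, not depending on $s$, such that
$$\int_{D_l}h(z+v)\,dv\ge\int_{\eta D_l}h(z+v)\,dv\ge\tfrac12h(z)\eta^{d-1}|D_l| .$$
This proves (6), and hence (4).

By Lemma A.2, $V_z(t)>0$ for $t>0$. Replace $V_z(t)$ by $V_z(\min(t,1))$, which changes nothing near zero. The transform of $G*V_z$ is then $\widetilde G(s)\widetilde V_z(s)=s\widetilde G(s)\widetilde H_z(s)$. Since $\widetilde V_z$ is nonincreasing, any index that occurs satisfies $\beta\ge1$, that is, $\rho\ge\gamma$. The remaining claims follow from (F3). q.e.d. ■

**Proof of Theorem 3.1** At a regular plan, Lemma A.2 and (5) with $\beta=k$ give
$$p_{NW}(t)\sim(\vartheta_0\mu_{NW})^\rho\,G(t)t^{k-1}.$$
The function $G(t)t^{k-1}$ is regularly varying with index $\rho$. Insert $t=-\log(1-t_n\zeta/\vartheta_0)\sim t_n\zeta/\vartheta_0$ in (1). Then $np_{NW}(t)\to(\mu_{NW}\zeta)^\rho$, which proves (i).

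At a singular plan, $V_z(t)/t^{k-1}\ge H_z(t)/t^k\to\infty$. Since $(G*V_z)(t)\ge G(t/2)V_z(t/2)$, the same choice of $t$ gives $np_{NW}(t)\to\infty$ for every $\zeta>0$. This proves (ii).

Under the conditions of the remark, $NW(z-t\omega)$ has diameter $O(t)$. If $h_0$ is the limit assumed there, we may replace $F(r,u)$ in (2) by $(h_0+o(1))G(u)$. This gives (4) with the constant $h_0$ in place of $h$. For constant $h$ and empty $J$, the proof of Lemma A.2 uses only differentiability at $z$. So (i) holds at that plan with $A_0=h_0$. q.e.d. ■

**Proof of Corollary 3.2** Let $\Psi$ be convex. Where $\vartheta>0$, the function $\vartheta$ is concave in $x$ and $1/\vartheta$ is convex in $y$. On a line parallel to $e_i$, the points with $\nu_i=0$ therefore lie in a single interval on which $\varphi$ is constant. Variable $i$ has slack at every interior point of that interval. By Fubini's theorem the singular plans form a null set.

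In a countable union of convex production sets, $z$ belongs to one member, with logarithmic score $\varphi_m$. Then $\varphi\ge\varphi_m$ with equality at $z$, so the gradients agree when both exist. For almost every plan, a zero price thus gives a slack in that member, and hence in $\Psi$.

In the analytic case, on each connected component of the open set, $\nu_i$ either vanishes identically or is nonzero almost everywhere. If it vanishes identically, variable $i$ has slack. q.e.d. ■

For a vector $b>0$ write $[b]=\prod_ib_i$.

**Lemma A.4 (Box Lemma)** *Let $E$ be a measurable set of rays on which $\varphi$ is finite. For almost every ray of $E$, with frontier point $z$, there are a constant $C$, a sequence of values $t\downarrow0$ and vectors $b=b(t)>0$ such that, with $w=z-2t\omega$:*

*(a) $t\le\varphi\le2t$ on $w+[0,3b]$;*

*(b) $|(w+[0,3b])\setminus E|\le8^{-d}[b]$;*

*(c) $NW(v)\subset w+[0,Cb]$ for all $v\ge w+b$;*

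*(d) $b_i\to0$ for every variable $i$ without slack at $z$.*

**Proof** By (F1) and (F2), we may assume that $\varphi$ is differentiable at $z$, and that the proportion of $E$ in boxes containing $z$ tends to one as their diameter tends to zero.

Let $m(t)$ be the largest value of $\prod_ib_i$ over $b\ge0$ with $z-t\omega+b\in S$, and let $b^*=b^*(t)$ attain it. Differentiability gives $m(t)\ge ct^d$ for small $t$, with $c>0$. Hence there is a sequence $t\downarrow0$ along which
$$m(2t)\le2^{d+1}m(t).$$
Otherwise $m(2^{-j})$ would be $O(2^{-j(d+1)})$.

The vectors $b^*$ are bounded. So we can fix $\eta\in(0,1/3]$ such that the complement of $E$ has proportion at most $24^{-d}$ in every box $z+[0,3\eta b^*]$. Put $b=\eta b^*$. Since $E$ is invariant along $\omega$, (b) follows. Part (a) follows from $\varphi(w)=2t$ and $\varphi(w+b^*)\ge t$.

If $v\ge w+b$ and $w+u\in NW(v)$, then $u\ge b$ and $[u]\le m(2t)\le2^{d+1}\eta^{-d}[b]$. Thus $u_i\le2^{d+1}\eta^{-d}b_i$ for each $i$, which is (c).

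Finally, suppose $b_i^*\ge a>0$ along a subsequence. Then $z-t\omega+ae_i\in S$ along it, and $z+ae_i\in S$ because $S$ is closed. This proves (d). q.e.d. ■

We record two consequences. Suppose $h\ge h_0>0$ on $E$. Since $h$ is locally bounded, (a) to (c) give a constant $C_1$ such that, for $v\in w+[b,2b]$,
$$\tfrac12h_0[b]\le\int_{v+[0,b]}h\le H(v)\le C_1[b]. \tag{7}$$
If $v$ is drawn uniformly from $w+[b,2b]$, then (b) gives
$$P[v+u\notin E]\le8^{-d}\qquad\text{for each }u\in[0,b]. \tag{8}$$

**Proof of Theorem 3.3** We consider only plans at which Lemmas A.2 and A.3 hold. There $p_{NW}(t)\ge cG(t)t^{k-1}\ge t^{\gamma+d}$ for small $t$, which excludes the Gumbel case of (F4). A limit law is therefore Weibull with some shape $\rho$, and $H_z$ is regularly varying with index $\beta(z)=\rho-\gamma+1$. Lemma A.2 gives $k_+\le\beta(z)\le k$. We must show that $\beta(z)$ is an integer in (i), and that it equals $k$ in (ii) and (iii).

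**(i)** Suppose $H_z$ is regularly varying with a non-integer index on a set of rays of positive measure. By Egorov's theorem [2], there is a subset $E$ of positive measure on which:

- $h\ge h_0>0$;
- $\beta$ stays in a compact interval that contains no integer;
- for each $L$, $H_z(st)/H_z(t)\to s^{\beta(z)}$ as $t\downarrow0$, uniformly over the rays of $E$ and $s\in[1,L]$.

Apply Lemma A.4 to $E$. By (8), for each $t$ in the sequence there is a $v\in w+[b,2b]$ such that all vertices $v_\sigma=v+\sum_i\sigma_ib_ie_i$, $\sigma\in\{0,1\}^d$, lie in $E$. For $s\ge0$ the box $v-st\omega+[0,b]$ lies in $S$. Inclusion and exclusion, with the invariance of $h$ along $\omega$, gives
$$\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_d}H(v_\sigma-st\omega)=\int_{v+[0,b]}h. \tag{9}$$

By (a) and (7), we can pass to a subsequence along which $\varphi(v_\sigma)/t\to a_\sigma\in[1,2]$ and $H(v_\sigma)/[b]\to c_\sigma\in[0,C_1]$. We can also arrange that the index on the ray of $v_\sigma$ tends to a non-integer $\beta_\sigma$, and that the right side of (9), divided by $[b]$, tends to some $c>0$. The uniform convergence on $E$ turns (9) into
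$$\sum_\sigma(-1)^{\sigma_1+\dots+\sigma_d}\,c_\sigma\,(1+s/a_\sigma)^{\beta_\sigma}=c\qquad\text{for all }s\ge0 .$$

Expand each term by the binomial series as $s\to\infty$. The exponents $\beta_\sigma-m$, $m=0,1,\dots$, are never zero. So the left side is a finite linear combination of positive powers of $s$, plus $o(1)$. It is therefore unbounded or tends to zero. This contradicts $c>0$.

**(ii)** Suppose two plans have limit laws with the same scaling. By (F4) their shapes agree. Since $s_n\to0$ and $s_{n+1}/s_n\to1$, (F4) also shows that the ratio of their functions $p_{NW}$ has a positive finite limit at zero. By (5), there is thus one regularly varying function $H_*$, with index $\beta\ge1$, such that
$$H_z(t)/H_*(t)\to c(z)\in(0,\infty) \tag{10}$$
at all plans in question.

Suppose that (10) and $k>\beta$ hold on a set of rays of positive measure. By the theorems of Egorov and Lusin [2], this set has a compact subset $E$ of positive measure on which $h\ge h_0>0$, the function $c$ is continuous, and (10) is uniform. Apply Lemma A.4 to $E$, and let $I$ and $k$ belong to the frontier point chosen there. The constants below depend neither on $t$ nor on the number $a\in(0,1)$, which we now fix.

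For $v\in w+[b,2b]$ and $i\in I$, put
$$v^i=v+ab_ie_i,\qquad B_i=v+\{u\in[0,b]:u_i<ab_i\}.$$
We can choose $v$ so that $v$ and all $v^i$ lie in $E$, and at least half of each $B_i$ lies in $E$. Indeed, by (8) and Markov's inequality, a uniform $v$ fails with probability at most $(1+3d)8^{-d}<1$.

Since $B_i\subset NW(v)\setminus NW(v^i)$, we have $H(v)-H(v^i)\ge h_0a[b]/2$. By (7),
$$H(v^i)/H(v)\le1-c_1a,\qquad c_1=h_0/(2C_1).$$
By (d), the distance between $v$ and $v^i$ tends to zero. So (a), (10) and the uniform continuity of $c$ give
$$\frac{H(v^i)}{H(v)}=\Big(\frac{\varphi(v^i)}{\varphi(v)}\Big)^\beta+o(1)\ge1-\beta\,\frac{\varphi(v)-\varphi(v^i)}t+o(1).$$
Put $c_2=c_1/(2\beta)$ and $\tau=c_2at$. For small $t$ we conclude that
$$\tau<\varphi(v)-\varphi(v^i)\le t\qquad\text{for all }i\in I .$$

Now move $v$ along its ray to $v'=v+(\varphi(v)-\tau)\omega\ge v$. Then $\varphi(v')=\tau$, and $\varphi(v'+ab_ie_i)<0$ for $i\in I$. Thus $NW(v')$ has width at most $ab_i$ in each direction $i\in I$. By (c), it has width at most $Cb_i$ in every other direction. Hence
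$$H(v')\le C_2\,a^k[b].$$
On the other hand, (7) and (10) give
$$H(v')=H(v)\big((\tau/\varphi(v))^\beta+o(1)\big)\ge\tfrac12h_0[b]\big((c_2a/2)^\beta+o(1)\big).$$
Letting $t\downarrow0$, we obtain $\frac12h_0(c_2a/2)^\beta\le C_2a^k$ for every $a\in(0,1)$. This is false for small $a$, because $k>\beta$.

**(iii)** Here $k\le2$. By (i), we only have to exclude $\beta=1$ and $k=2$ on a set of positive measure.

The rays are indexed by the input $x$. Let $\ell(x)$ be the logarithm of the largest feasible output. It is nondecreasing, and right-continuous because $\Psi$ is closed. Let $\pi$ be the measure $h(x)\,dx$. Then
$$V_x(t)=\pi\{x'\le x:\ell(x')\ge\ell(x)-t\}.$$
If $\beta=1$, the monotone density theorem shows that $V_x$ is slowly varying. By Egorov's theorem there would be a $t_0>0$ and a compact set $E$ of positive measure, with $k=2$ and $h>0$ on $E$, such that
$$V_x(4t)\le\tfrac98V_x(t)\qquad\text{for }x\in E,\ 0<t\le t_0. \tag{11}$$

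Choose $\xi\in E$ that is a continuity point of $\ell$ and a Lebesgue point of both $h$ and $h1_E$. Put
$$x_m=\min\{x:\ell(x)\ge\ell(\xi)-2^{-m}\},\qquad\xi_m=\min\big(E\cap[x_{m+1},\xi]\big).$$
Continuity gives $x_m<\xi$, and the absence of slack gives $x_m\uparrow\xi$. Since $\ell(\xi)-2^{-m-1}\le\ell(\xi_m)\le\ell(\xi)$, we have
$$V_{\xi_m}(2^{-m-1})\le\pi[x_m,\xi_m),\qquad V_{\xi_m}(2^{-m+1})\ge\pi[x_{m-1},\xi_m).$$
For large $m$, (11) therefore implies
$$\pi[x_{m-1},x_m)\le\tfrac18\,\pi[x_m,\xi_m). \tag{12}$$

Consider only those $m$ for which $[x_{m-1},x_m)$ meets $E$. If $m$ and $m'\ge m+2$ are two of them, then $\xi_m<x_{m'}$. So no point lies in more than two of the corresponding intervals $[x_m,\xi_m)$. Summing (12) over these $m>N$ gives, for all large $N$,
$$\pi(E\cap[x_N,\xi))\le\tfrac14\,\pi[x_N,\xi).$$
By the choice of $\xi$, the ratio of these two masses tends to one. This is a contradiction. q.e.d. ■

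**Proof of Corollary 3.4** Sufficiency is Theorem 3.1 (i). Conversely, suppose the limit exists. By (F4) and Theorem 3.3 (i), $1/\kappa$ belongs to the finite set $\{\gamma,\dots,\gamma+d-1\}$. Apply Theorem 3.3 (ii) to each of the corresponding sequences $n^{-\kappa}$. This gives $1/\kappa=\gamma+k-1$ outside a null set that does not depend on $\kappa$. Then $t_n\sim(cn)^{-\kappa}$, and Theorem 3.1 (ii) rules out a singular plan. q.e.d. ■

**Proof of Corollary 3.5** Let $\rho$ be the shape of the limit. Multiplying $s_n$ by a constant, we may assume that the number of $T_i\ge\vartheta_0-s_n\zeta$ is asymptotically Poisson with mean $\zeta^\rho$, with independent increments in $\zeta$. Hence
$$s_n^{-1}\big(\vartheta_0-\widehat{\vartheta_0},\ \vartheta_0-\widehat{\vartheta_0}+\Delta\big)\to\big(Z_1^{1/\rho},Z_2^{1/\rho}\big)$$
in distribution, where $Z_1<Z_2$ are the first two points of a unit rate Poisson process. This gives the bound on the length.

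Since $\log s_n/\log n\to-1/\rho$, it also gives $\log(\widehat{\vartheta_0}/\Delta)/\log n\to1/\rho$ in probability. By Theorem 3.3 (i), $P[\widehat\rho=\rho]\to1$.

With a fixed value $\rho'$ in place of $\widehat\rho$, the coverage tends to
$$P[Z_1/Z_2\le(1-\alpha)^{\rho/\rho'}]=(1-\alpha)^{\rho/\rho'},$$
because $Z_1/Z_2$ is uniform on $(0,1)$. Take $\rho'=\rho$ for the first claim and $\rho'=\gamma+d-1\ge\rho$ for the second. q.e.d. ■
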